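# TANGENT DECISION RANK: MINIMAL NONLINEAR REPRESENTATIONS FOR PARTIALLY OBSERVED CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The rank $d$ of the decision Hankel matrix is the least number of latent coordinates from which all policy-tree values can be decoded *linearly*. Learned decoders are rarely linear. We determine the least number for all *tame* decoders, meaning those definable in an o-minimal structure. This class contains every finite network built from ReLU, sigmoid, tanh, GELU, softmax and normalization layers. For every finite POMDP the answer is the *tangent decision rank* $\rho$, obtained by differentiating the Hankel matrix along repeated blocks of a history. The values of $\rho$ policy trees and a finite label attain it, and a second tangent rank gives the least dimension of a recurrent state. Below $\rho$, each fixed architecture has a positive error floor, whatever its weights. One can have $\rho=1$ with $d$ arbitrarily large, whereas $\rho=d-1$ for almost every POMDP. The proof shows that every finitely generated monoid of real matrices has a hull of least dimension that is definable with arithmetic and the exponential function.

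## 1 INTRODUCTION

Consider a machine of one of $N$ types, each with its own failure rate, and an operator who sees only that it is still running. The value of a plan depends on the posterior over types. A linear decoder needs $N$ latent coordinates to recover all these values. For suitable rates, a ReLU network of any size needs $N-1$. A decoder with one softmax layer needs only one: the age of the machine.

Existing theory does not explain the last number. Theorem 1 of Anonymous (2026) identifies the decision rank $d$ as the minimal dimension, but its Assumption 11 restricts the comparison to linear decoders. That restriction cannot simply be deleted, because histories are countable and an unrestricted decoder could read everything from a serial number. Countability also blocks the usual topological lower bounds. Algebraic dimension handles piecewise polynomial decoders, but the machine shows that one exponential can change the answer completely.

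We ask *how many coordinates decision sufficiency requires when the decoder may be any tame function*. The answer comes from repetition. If a block $w$ can be repeated any number of times in a history, a tame set containing the resulting codes must also contain codes for fractional numbers of repetitions. The directions produced in this way are unavoidable. We prove that they account for the whole dimension, although the Bayes operators may be singular and need not commute. Our contributions are:

1. **The exact nonlinear dimension.** Tangent ranks give the minimal dimension of tame representations, with and without recurrent updates (Section 3).
2. **An error floor.** Below the tangent rank, no fixed architecture approximates the code arbitrarily well (Section 4).
3. **The size of the gap.** Linear and piecewise polynomial decoders can be arbitrarily wasteful, but generically nonlinearity saves exactly one coordinate (Section 5).
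4. **A hull theorem.** We construct o-minimal invariants of least dimension for arbitrary finite sets of real matrices (Appendix A).

## 2 RELATED WORK

**Linear compression.** Predictive states (Littman et al., 2001), value-directed compression (Poupart & Boutilier, 2002), reward-predictive states (Baisero & Amato, 2021) and the decision Hankel matrix (Anonymous, 2026) measure memory by a linear span. Roy et al. (2005) showed empirically that exponential-family decoders can compress beliefs further. Kutay et al. (2026) bound the loss of controllers with finitely many memory states. We count real coordinates and obtain matching bounds for each instance.

**Nonlinear realization.** Replacing Hankel rank by a differential rank goes back to the Lie rank of Fliess (1983) for continuous-time systems. Sontag (1979) uses algebraic dimension for polynomial systems. Recent bounds for continuous encoders use open sets of real inputs (He & Yu, 2026). A finite POMDP has neither continuous time nor continuous inputs, so our derivatives have to be extracted from tameness.

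**Invariants of matrix semigroups.** The closest technical work is Almagor et al. (2018), who describe the o-minimal invariants of a *single* matrix. Our loop groups correspond to their trajectory cones, and the one-loop case of Lemma 9 is a variant of their Theorem 8. For several matrices, Derksen et al. (2005) and Hrushovski et al. (2018) compute the *Zariski* closure. From the latter we take induction on rank, exterior powers and the reduction to finitely many groups. Lemma 11 adapts the stable factorization of Ait El Manssour et al. (2025). The passage to an abelian quotient follows the theory of definable linear groups (Peterzil et al., 2002). To our knowledge, the o-minimal hull for several matrices and its dimension formula are new.

## 3 TAME DECISION REPRESENTATIONS

### 3.1 Setting

Fix a POMDP with $n$ states, finitely many trusted actions and observations, reward vectors $r_a$, and discount $\gamma\in(0,1)$. A *letter* $x=(a,o)$ has operator $[G_x]_{s,s'}=\Pr(s',o\mid s,a)$, and $G_w$ is the product along a word $w$. Beliefs are row vectors.

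We assume finitely many root beliefs $\beta$, as when episodes start from a fixed distribution. The covered histories are the pairs $h=(\beta,w)$ with $\beta G_w\mathbf 1>0$, and $b_h=\beta G_w/(\beta G_w\mathbf 1)$.

Following Anonymous (2026), the empty policy tree has value vector $0$, and $\sigma=(a,(\sigma_o)_o)$ has
$$\alpha_\sigma=r_a+\gamma\sum_oG_{a,o}\alpha_{\sigma_o}.$$
The decision Hankel matrix is $D(h,\sigma)=b_h\alpha_\sigma$, and its rank is $d$. The values of $d$ *core trees* forming a column basis make up the code $z_D(h)$.

Subtracting two trees that differ in one branch shows that
$$\mathcal W:=\operatorname{span}\{\alpha_\sigma\}=\operatorname{span}\{G_wr_a\}.$$
Thus $b_h\alpha$ is linear in $z_D(h)$ for each $\alpha\in\mathcal W$.

An expansion of the real field is *o-minimal* if each definable subset of $\mathbb R$ is a finite union of points and intervals. Real parameters are allowed. A set or map is *tame* if it is definable in some such expansion. The real exponential field $\mathbb R_{\exp}$ is o-minimal (Wilkie, 1996). So is its Pfaffian closure (Speissegger, 1999), which defines all the layers listed in the abstract.

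**Definition 1** (Tame representation). *A tame representation of dimension $m$ is an arbitrary map $\phi$ from covered histories to $\{1,\dots,K\}\times\mathbb R^m$, with $K$ finite, such that*
$$D(h,\sigma)=\psi_\sigma(\phi(h))$$
*for decoders $\psi_\sigma$ definable in a common o-minimal structure. It is* recurrent *if also $\phi(hx)=U_x(\phi(h))$ whenever $hx$ is covered, with each $U_x$ definable in that structure.*

The finite label is a convenience. When $m\ge1$, it can be absorbed into one coordinate by using disjoint intervals.

We next separate the growth of a real $n\times n$ matrix $g$ from its rotation. On the generalized eigenspace of each eigenvalue $\lambda\ne0$, put
$$\kappa_g=\lambda/|\lambda|,\qquad A_g=\log|\lambda|+\log(g/\lambda),$$
where the last logarithm is the finite series of a unipotent matrix. On the generalized null space, put $\kappa_g=1$ and $A_g=0$. Both matrices are real. Let the torus $T_g$ be the identity component of the closure of $\{\kappa_g^j:j\in\mathbb Z\}$. The *loop algebra* of $g$ is
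$$\mathfrak c(g)=\operatorname{Lie}(T_g)+\mathbb RA_g.$$

**Definition 2** (Tangent decision rank). *A* marked history *is a covered history with a factorization $(\beta,u_0w_1^nu_1\cdots w_\ell^nu_\ell)$. For $X=(X_1,\dots,X_\ell)$ near $0$, with $X_i\in\mathfrak c(G_{w_i})$, let*
$$b(X)\ \propto\ \beta\,G_{u_0}\,G_{w_1}^ne^{X_1}\,G_{u_1}\cdots G_{w_\ell}^ne^{X_\ell}\,G_{u_\ell},\qquad b(X)\mathbf 1=1.$$
*Its* tangent Hankel matrix *has entries $\partial_\xi\,b(X)\alpha_\sigma|_{X=0}$, with rows indexed by directions $\xi$ and columns by trees $\sigma$. The* tangent decision rank *$\rho$ is the largest rank of such a matrix.*

More generally, for a polynomial map $F$ of the belief, let $\rho(F)$ be the largest rank of the differential of $F(b(X))$ at $0$. Recurrence uses the quadratic polynomials
$$\zeta_{v,w,a}(b)=(bG_v\mathbf 1)(bG_vG_wr_a).\tag{1}$$
Let $\zeta$ list finitely many of them that span the rest, and set $\rho_{\rm rec}=\rho(\zeta)$.

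### 3.2 Exact sufficiency and minimality

**Theorem 1** (Tangent Hankel characterization). *For every POMDP as above:*

(i) ***Closure.*** *The codes $z_D(h)$ lie in a compact set of dimension $\rho$ definable in $\mathbb R_{\exp}$. They lie in no tame set of smaller dimension.*

(ii) ***Exact decoding.*** *There is a representation of dimension $\rho$ with decoders definable in $\mathbb R_{\exp}$. Its coordinates are the values of $\rho$ core trees, selected by the label. Alternatively, the values of $2\rho+1$ fixed mixtures of trees suffice without a label, with decoders that are continuous on a compact set containing their range.*

(iii) ***Planning and recursion.*** *These representations determine $Q^\star$, $V^\star$ and the full set of optimal actions. There is a recurrent representation of dimension $\rho_{\rm rec}$ with updates and decoders definable in $\mathbb R_{\exp}$. Moreover $\rho\le\rho_{\rm rec}\le n-1$, and $\rho_{\rm rec}=\rho$ if $\mathbf 1\in\mathcal W$.*

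(iv) ***Minimality.*** *Every tame representation has dimension at least $\rho$. Every recurrent one has dimension at least $\rho_{\rm rec}$.*

No mixing, observability, invertibility or genericity is assumed. The upper bounds use only arithmetic and $\exp$, while the lower bounds hold in every o-minimal structure. Hence no further tame operation can lower the dimension.

The proof has three steps. First, a tame set that contains all integer repetitions of some blocks contains an open piece of their continuous interpolation. This gives the lower bounds. Second, the interpolated products that share the image and kernel of an actual product $z$ with $\operatorname{rank}z^2=\operatorname{rank}z$ form a definable group. Third, up to closure, every interpolated product is a product of boundedly many generators and elements of finitely many such groups. This gives the upper bounds. Appendix A contains the details.

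**Corollary 2** (Cost of a nuisance). *Append to the observations the output of an independent, uncontrolled hidden Markov chain with $k$ states that does not affect rewards. Then $\rho$ increases by at most $k-1$. It is unchanged if the state of that chain is observed.*

By contrast, a predictable observed nuisance can multiply $d$ by $k$ (Anonymous, 2026, Appendix A.1). Here it enlarges only the label.

### 3.3 Computing the tangent rank

**Proposition 3** (Conditional computability). *For rational POMDPs, $\rho$ and $\rho_{\rm rec}$ are computable from a decision procedure for the first-order theory of $\mathbb R_{\exp}$.*

Such a procedure exists if Schanuel's conjecture holds (Macintyre & Wilkie, 1996). The algorithm searches in parallel for marked histories, which certify lower bounds, and definable invariant sets, which certify upper bounds. Some transcendence input is to be expected: by Proposition 5, computing $\rho$ includes computing the rank of a matrix of logarithms of rationals. No other result here is conditional.

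## 4 APPROXIMATION BELOW THE TANGENT RANK

Failure of exact decoding could still allow the error to vanish as weights diverge. The next result excludes this. An *architecture* is a tame map $\Psi(\vartheta,\cdot):\{1,\dots,K\}\times\mathbb R^m\to\mathbb R^d$, jointly definable in its input and its weights $\vartheta\in\mathbb R^p$.

**Theorem 4** (Error floor). *For every architecture with $m<\rho$, there are a finite set $H_0$ of covered histories and $\varepsilon>0$ such that, for all weights $\vartheta$ and all encoders $\phi$,*
$$\max_{h\in H_0}\|\Psi(\vartheta,\phi(h))-z_D(h)\|\ge\varepsilon.$$

Weights and latent values may be unbounded. The set $H_0$ must depend on the architecture, since a large enough decoder memorizes any finite set. We do not obtain explicit bounds on $H_0$ or $\varepsilon$.

## 5 THE TANGENT RANK AT WORK

### 5.1 An unbounded gap

Let $(p_{oi})$ be a positive rational $k\times N$ matrix whose last column consists of ones. A hidden type $i\le N$ is drawn uniformly. At each step it emits $o$ with probability $c\,p_{oi}$, for a small rational $c>0$. Otherwise it emits *stop* and enters a sink that emits *stop* forever. Action $i$ pays an unobserved reward of $1$ in state $i$ and $0$ elsewhere. Actions do not affect the dynamics.

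**Proposition 5.** *In this model, $\rho=\operatorname{rank}(\log p_{oi})$. If $k=1$ and $p_{11},\dots,p_{1,N-1}$ are distinct primes, with $N\ge2$, the minimal dimensions are:*

| Decoder class | Minimal dimension |
|---|---|
| linear | $N$ |
| semialgebraic, which includes ReLU networks | $N-1$ |
| tame | $1$ |

### 5.2 Generic models

**Proposition 6.** *Let $n\ge2$, let there be at least two observations, and let $G_{a,o}=\mathsf P_a\operatorname{diag}(\mathsf O(o\mid\cdot,a))$. For Lebesgue-almost every $(\mathsf P,\mathsf O)$, all roots, and all rewards that are not identically zero,*
$$d=n,\qquad \rho=\rho_{\rm rec}=n-1.$$

## 6 IMPLICATIONS FOR LATENT PREDICTION

**The Hankel spectrum is an upper bound.** It counts the coordinates that a linear head needs. For nonlinear heads it is generically off by one, and on structured problems it can be off by an arbitrary factor.

**Activations affect dimension.** Depth and width cannot always replace an exponential, as Proposition 5 shows.

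**Dimension is one resource among several.** We do not bound the number of labels, the size of the optimal decoder or its conditioning. As in Anonymous (2026), sufficiency refers to all tree values. Executing a single optimal policy may require less.

## 7 CONCLUSION

The decision Hankel matrix determines the minimal latent dimension for nonlinear decoders as well as linear ones. Its rank is the answer for linear decoders, and the rank of its derivatives along repeated blocks is the answer for tame decoders.

## REFERENCES

R. Ait El Manssour, M. Naraghi, M. Shirmohammadi, and J. Worrell. Algebraic closure of matrix sets recognized by 1-VASS. arXiv:2507.09373, 2025.

S. Almagor, D. Chistikov, J. Ouaknine, and J. Worrell. O-minimal invariants for linear loops. *ICALP*, 2018. arXiv:1802.09263.

Anonymous. Decision-sufficient representations for partially observed control. Submitted to ICLR 2027, 2026.

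A. Baisero and C. Amato. Reconciling rewards with predictive state representations. *IJCAI*, 2021.

A. Borel. *Linear Algebraic Groups*, 2nd edition. Springer, 1991.

H. Derksen, E. Jeandel, and P. Koiran. Quantum automata and algebraic groups. *J. Symbolic Computation*, 39, 2005.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

L. van den Dries. Limit sets in o-minimal structures. In *O-minimal Structures, Lisbon 2003*, 2005.

M. Fliess. Réalisation locale des systèmes non linéaires, algèbres de Lie filtrées transitives et séries génératrices non commutatives. *Inventiones Mathematicae*, 71, 1983.

J. He and D. Yu. Append-observational geometry and nonlinear widths of softmax attention states. arXiv:2611.38381, 2026.

E. Hrushovski, J. Ouaknine, A. Pouly, and J. Worrell. Polynomial invariants for affine programs. *LICS*, 2018.

E. Kutay, A. Eryilmaz, and N. Shroff. Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414, 2026.

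J.-M. Lion and P. Speissegger. A geometric proof of the definability of Hausdorff limits. *Selecta Mathematica*, 10, 2004.

M. Littman, R. Sutton, and S. Singh. Predictive representations of state. *NeurIPS*, 2001.

A. Macintyre and A. Wilkie. On the decidability of the real exponential field. In *Kreiseliana*, 1996.

Y. Peterzil, A. Pillay, and S. Starchenko. Linear groups definable in o-minimal structures. *J. Algebra*, 247, 2002.

P. Poupart and C. Boutilier. Value-directed compression of POMDPs. *NeurIPS*, 2002.

N. Roy, G. Gordon, and S. Thrun. Finding approximate POMDP solutions through belief compression. *JAIR*, 23, 2005.

E. Sontag. *Polynomial Response Maps*. Springer, 1979.

P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.*, 508, 1999.

A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS*, 9, 1996.

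## A TANGENT HANKEL THEORY

### A.1 Theoretical setup

Let $\mathcal G$ be a finite set of real $n\times n$ matrices containing $I$, and let $\Gamma$ be the monoid it generates. For the POMDP, $\mathcal G=\{I\}\cup\{G_x\}$. From now on, *definable* means definable in $\mathbb R_{\exp}$, and bars denote Euclidean closure.

For $g\in\Gamma$, put
$$\tilde g=\kappa_ge^{A_g},\qquad C_g=T_ge^{\mathbb RA_g}=\exp\mathfrak c(g).$$
The matrix $\tilde g$ agrees with $g$ on $\operatorname{im}g^n$ and is the identity on $\ker g^n$, so $g^n\tilde g^j=g^{n+j}$ for $j\ge0$. The *loop group* $C_g$ commutes with $g$. It is definable, because $T_g$ is semialgebraic and $A_g$ has real spectrum.

A *pump* is a map
$$P(\theta)=y_0\prod_{i=1}^{\ell}\big(g_i^n\,\tau_ie^{t_iA_{g_i}}\,y_i\big),\qquad \theta=(\tau_i,t_i)_i\in M=\prod_i(T_{g_i}\times\mathbb R),$$
with $\ell\ge0$ and $y_i,g_i\in\Gamma$. It is analytic and definable on the connected abelian Lie group $M$. Its *rank* is the largest matrix rank of $P(\theta)$, which is attained on a dense set.

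Let $\mathcal P$ be the union of the images of the countably many pumps. It is a monoid containing $\Gamma$.

### A.2 Preliminaries

We use four standard results.

**(F1)** Adding $\exp$ to an o-minimal expansion of the real field preserves o-minimality (Speissegger, 1999). A tame set may therefore be combined freely with definable ones.

**(F2)** The following hold in any such expansion (van den Dries, 1998).

- Each set is a finite union of cells. A cell of dimension $m$ projects injectively onto some $m$ coordinates.
- Maps and closures do not increase dimension, and $\dim(\overline Z\setminus Z)<\dim Z$ for $Z\ne\emptyset$.
- Fibre dimension is a first-order condition, and constant fibre dimension adds to the dimension of the base.
- A subset of a manifold has full dimension exactly when it has interior.
- The image of a $C^1$ map on a manifold has dimension equal to the largest rank of its differential.

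Consequently, a definable subgroup of $\mathrm{GL}_r(\mathbb R)$ is closed and has finitely many components, each definable. By Baire's theorem, a definable set covered by countably many definable sets of dimension at most $m$ has dimension at most $m$.

**(F3)** A Hausdorff limit of members of a bounded tame family of nonempty compact sets of dimension at most $m$ is tame and has dimension at most $m$ (Lion & Speissegger, 2004; van den Dries, 2005).

**(F4)** Let $\mathbf L$ be the smallest complex algebraic group whose Lie algebra contains a given complex matrix Lie algebra $\mathfrak h$. Then $\operatorname{Lie}[\mathbf L,\mathbf L]=[\mathfrak h,\mathfrak h]$ (Chevalley; see Borel, 1991, 7.8–7.9).

We also use exterior powers. If $y$ has rank $r\ge1$, write $\Lambda^ry=p(y)p^*(y)$ as a column times a row. For two matrices of rank $r$, put $\langle y,y'\rangle=p^*(y)p(y')$. A product of rank-$r$ matrices has rank $r$ exactly when all consecutive pairings are nonzero, and
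$$\operatorname{tr}(\Lambda^ry\,\Lambda^ry')=\langle y,y'\rangle\langle y',y\rangle.$$

Call $z$ *stable* if $\operatorname{rank}z^2=\operatorname{rank}z$. In rank $r\ge1$ this means $\operatorname{tr}\Lambda^rz\ne0$. The real matrices with the same image and kernel as a stable $z$ form a group $H_z\cong\mathrm{GL}_r(\mathbb R)$.

### A.3 Hull theorem

For a polynomial map $F$ and a root $\beta$, put $\Phi_\beta(y)=F\big(\beta y/(\beta y\mathbf 1)\big)$. Images under $\Phi_\beta$ are taken over its domain $\{\beta y\mathbf 1\ne0\}$.

**Theorem 7** (Exponential hull).

(a) *For every finite $\mathcal G$, some definable $B\subseteq\mathcal P$ satisfies $\overline B=\overline{\mathcal P}$. Thus $\widehat\Gamma:=\overline{\mathcal P}$ is a definable monoid containing $\Gamma$.*

(b) *For the POMDP, $\bigcup_\beta\Phi_\beta(\widehat\Gamma)$ has dimension $\rho(F)$. Every tame set containing all the points $F(b_h)$ has dimension at least $\rho(F)$.*

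### A.4 Proof details

#### A.4.1 Integer repetitions

**Lemma 8** (Uniform exponent). *There is an even $q\ge2$ such that $\kappa_g^q\in T_g$ for every $g\in\Gamma$.*

*Proof.* The entries of the generators generate a real field $\mathbb K$ of finite degree $\delta$ over a purely transcendental extension $\mathbb K_0$ of $\mathbb Q$. Let $\mu_i=\lambda_i/|\lambda_i|$ for the nonzero eigenvalues of $g$. Then $\mu_i^2=\lambda_i/\bar\lambda_i$ lies in the splitting field of the characteristic polynomial over $\mathbb K$, which has degree at most $\delta\,n!$ over $\mathbb K_0$.

Let $\omega$ be a root of unity in the group generated by the $\mu_i$. Euler's function of the order of $\omega^2$ equals $[\mathbb K_0(\omega^2):\mathbb K_0]$, which is at most $\delta\,n!$. Hence one even $q$, independent of $g$, satisfies $\omega^q=1$ for all such $\omega$.

The group generated by the $\mu_i^q$ is therefore torsion-free. It is the character group of the closure of $\langle\kappa_g^q\rangle$, so that closure is connected and lies in $T_g$. □

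Fix this $q$. Then $\tilde g^q\in C_g$. The closure of $\langle\kappa_g^q\rangle$ has finite index in that of $\langle\kappa_g\rangle$, so it equals $T_g$. By compactness, every tail of $(\kappa_g^{qj})_{j\ge1}$ is dense in $T_g$.

The *actual parameters* of a pump are
$$E=\prod_i\{(\kappa_{g_i}^{qj},\,qj):j\ge1\}\subseteq M.$$
At these parameters the $i$th loop becomes $g_i^{n+qj}$, so $P(E)\subseteq\Gamma$.

**Lemma 9** (Tame density). *Let $f:M\to\mathbb R$ be analytic, definable and not identically zero. Every tame $Z\subseteq M$ containing $E\cap\{f\ne0\}$ has interior. In particular, $f$ is nonzero somewhere on $E$, and every polynomial that vanishes on $\Gamma$ vanishes on $\mathcal P$.*

*Proof.* The set $\{f=0\}$ has lower dimension than $M$. Adding it to $Z$, we may assume $E\subseteq Z$. The case $\ell=0$ is trivial.

For $\ell=1$, let $Z'=\{(\tau,1/t):(\tau,t)\in Z,\ t>0\}$. Density of the tails gives $T_g\times\{0\}\subseteq\overline{Z'}\setminus Z'$. Hence $\dim Z\ge\dim T_g+1=\dim M$.

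For $\ell>1$, write $M=M_1\times M_2$ and $E=E_1\times E_2$ with fewer loops in each factor. The points of $M_1$ over which $Z$ has a full-dimensional fibre form a tame set. By induction this set contains $E_1$, and by induction again it has full dimension. So $Z$ has full dimension.

The last assertions follow by considering $Z=\emptyset$. □

#### A.4.2 Groups inside the hull

**Lemma 10** (Definable groups). *If $z\in\Gamma$ is stable of rank $r\ge1$, then $\mathcal P\cap H_z$ is a definable subgroup of $H_z$.*

*Proof.* Let $e$ be the identity of $H_z$. Identify $eM_n(\mathbb R)e$ with $M_r(\mathbb R)$, and put $\Delta=\Gamma\cap H_z$.

*Step 1: a connected subgroup.* For $g\in\Delta$, the connected Lie group $eC_g$ contains $g^q$. It equals $g^{qn}C_g$, which is the image of a pump. Thus $eC_g\subseteq\mathcal P$ and $g^{-1}=g^{q-1}g^{-q}\in\mathcal P$.

Let $L$ be generated by the conjugates of all these groups under the group generated by $\Delta$. Then $L\subseteq\mathcal P$, and $\Delta$ normalizes $L$. Moreover $L$ is a connected Lie subgroup, whose Lie algebra $\mathfrak l$ is generated by the Lie algebras of those conjugates.

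Let $\mathbf G$ and $\mathbf L$ be the Zariski closures of $\Delta$ and $L$ in $\mathrm{GL}_r(\mathbb C)$. Both are algebraic groups defined over $\mathbb R$. By Lemma 9, $eC_g$ lies in the Zariski closure of the powers of $g$, so $\mathbf L\subseteq\mathbf G$. The subgroup $\mathbf L$ is connected and normal. Since $g^q\in\mathbf L$ for all $g\in\Delta$, the quotient $\mathbf G/\mathbf L$ has exponent dividing $q$. In characteristic zero it is therefore finite.

*Step 2: a finite extension.* Let $\pi:\mathbf L\to\mathbf L/[\mathbf L,\mathbf L]$ be the quotient map, with target realized as a matrix group defined over $\mathbb R$. By (F4), $\ker d\pi\subseteq\mathfrak l_{\mathbb C}$.

The images under $\pi$ of the conjugates in Step 1 commute. Finitely many of their Lie algebras span $d\pi(\mathfrak l)$, so $\pi(L)$ is the product of finitely many of these images. Hence $\pi(L)$ is definable and closed, with Lie algebra $d\pi(\mathfrak l)$. Define the definable group
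$$L^+=\{y\in\mathbf L(\mathbb R):\pi(y)^q\in\pi(L)\}\supseteq L.$$
Each $X\in\operatorname{Lie}(L^+)$ is real and has $d\pi(X)\in d\pi(\mathfrak l)$, so $X\in\mathfrak l$. Thus $L$ is the identity component of $L^+$. In particular, $L$ is definable and has finite index in $L^+$.

The semigroup $\Delta$ normalizes $L^+$, and its $q$th powers lie in $L$. So $J=\Delta L^+$ is a group. Also $\Delta\cap\mathbf L\subseteq L^+$, which gives $J\cap\mathbf L=L^+$. Since $\mathbf G/\mathbf L$ is finite, $J$ is a finite union of cosets of $L$, and these are its connected components.

*Step 3: $\mathcal P\cap H_z\subseteq J$.* Let $P(\theta_1)\in H_z$ and put $Y(\theta)=zP(\theta)z\in M_r(\mathbb R)$. Then $\det Y(\theta_1)\ne0$. At every actual parameter with $\det Y\ne0$, we have $Y\in\Delta\subseteq J$.

By Lemma 9, such an actual parameter $\theta_0$ exists, and $Y$ maps a nonempty connected open set into $J$, hence into one coset of $L$. On that set the form $\operatorname{adj}(Y)\,dY$ takes values in $\mathfrak l$. By analyticity it does so on all of $M$.

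Join $\theta_0$ to $\theta_1$ by a translate $\theta(t)$ of a one-parameter subgroup of $M$, with $t\in[0,1]$. The function
$$y(t)=Y(\theta_0)^{-1}Y(\theta(t))$$
extends to an entire function, with $y(0)=I$ and $\operatorname{adj}(y)y'\in\mathfrak l_{\mathbb C}$ on $\mathbb C$.

Choose a smooth path from $0$ to $1$ in $\mathbb C$ that avoids the zeros of $\det y$. Along it $y^{-1}y'\in\mathfrak l_{\mathbb C}$, so $y$ stays in the connected Lie subgroup of $\mathbf L$ with Lie algebra $\mathfrak l_{\mathbb C}$. Therefore
$$\pi(y(1))=\exp(\xi+i\eta)\quad\text{for some }\xi,\eta\in d\pi(\mathfrak l).$$
This matrix is real, so it also equals $\exp(\xi-i\eta)$. Its square is then $\exp(2\xi)\in\pi(L)$. As $q$ is even, $y(1)\in L^+$. It follows that $zP(\theta_1)z\in J$, and so $P(\theta_1)\in J$.

We have shown $L\subseteq\mathcal P\cap H_z\subseteq J$. The image of the semigroup $\mathcal P\cap H_z$ in the finite group $J/L$ is a subgroup. Hence $\mathcal P\cap H_z$ is a group and a finite union of cosets of $L$. □

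#### A.4.3 Factorization by rank

Write $\mathcal P_{>r}$ for the set consisting of $I$ and the elements of $\mathcal P$ of rank greater than $r$.

**Lemma 11** (Bounded factorization). *Let $y\in\mathcal P$ have rank $r\ge1$.*

(a) *We can write $y=y_-m=m'y_+$ with $m,m'\in\mathcal P$, where $y_-\in\mathcal P_{>r}\mathcal G$ and $y_+\in\mathcal G\mathcal P_{>r}$ have rank $r$.*

(b) *The matrix $y$ is a product of at most $N_0=2^{n+2}+3$ factors. Each factor lies in $\mathcal P_{>r}\cup\mathcal G$ or is a stable rank-$r$ element of $\mathcal P$.*

*Proof.* Write $y$ as a product of *atoms*, meaning generators and matrices $g^nc$ with $g\in\Gamma$ and $c\in C_g$. Atoms of the second kind are stable. Every consecutive subproduct has rank at least $r$.

(a) If $r=n$, take $y_\pm=I$. Otherwise consider the shortest prefix of rank $r$. If its last atom is a generator, take this prefix as $y_-$. If its last atom is $g^nc$, rewrite that atom as
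$$g^n\cdot\big(g^{qn}\,\tilde g^{-qn}c\big).$$
The second factor lies in $\mathcal P$. Since $c$ is invertible, the prefix has rank $r$ already after the first factor. Expand $g^n$ into generators and cut where the rank first equals $r$. The construction of $y_+$ is symmetric.

(b) Cut the atoms greedily into shortest nonempty blocks $y_1,\dots,y_k$ of rank $r$, followed by a remainder in $\mathcal P_{>r}$. Each block is an element of $\mathcal P_{>r}$ times one atom, so it is a product of two permitted factors.

Now group the blocks into consecutive segments. A segment starting at $i$ ends at the largest $j\ge i$ with $\langle y_j,y_i\rangle\ne0$, and its product is then stable. If there is no such $j$, the segment is the single block $y_i$.

Let segment $s$ run from $i_s$ to $j_s$, for $s=1,\dots,t$. Because $y$ has rank $r$, we have $\langle y_{j_s},y_{i_{s+1}}\rangle\ne0$. By maximality, $\langle y_{j_s},y_{i_{s'}}\rangle=0$ for $s>s'$. Hence the matrix
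$$\big(\langle y_{j_{2u-1}},y_{i_{2v}}\rangle\big)_{u,v\le\lfloor t/2\rfloor}$$
is triangular with nonzero diagonal. It factors through $\Lambda^r\mathbb R^n$, so $\lfloor t/2\rfloor\le2^n$. In total there are at most $2t+1\le N_0$ factors. □

**Lemma 12** (Finitely many groups suffice). *For each $r\ge1$ there is a definable $R_r\subseteq\mathcal P$ such that every stable rank-$r$ value of a rank-$r$ pump lies in $\mathcal P_{>r}\,\mathcal G\,R_r\,\mathcal G\,\mathcal P_{>r}$.*

*Proof.* Choose a finite $\mathcal F\subseteq\Gamma$ whose $r$th exterior powers span those of $\Gamma$. By Lemma 9 they also span those of $\mathcal P$. Choose a finite set $\mathcal Z$ of stable rank-$r$ elements of $\Gamma$ whose exterior powers span those of all such elements. By Lemma 10, the set
$$R_r=\bigcup_{z\in\mathcal Z}\mathcal F\,(\mathcal P\cap H_z)\,\mathcal F$$
is definable.

Let $y$ be a stable rank-$r$ value of a rank-$r$ pump $P$. The function
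$$\theta\mapsto\operatorname{tr}(\Lambda^rP(\theta))\cdot\operatorname{tr}(\Lambda^ry\,\Lambda^rP(\theta))$$
is nonzero where $P(\theta)=y$. By Lemma 9 it is nonzero at an actual parameter. The value of $P$ there is a stable rank-$r$ element of $\Gamma$. By linearity, some $z\in\mathcal Z$ satisfies $\langle y,z\rangle\langle z,y\rangle\ne0$. Thus $yz$, $zy$ and $zyz$ have rank $r$.

Write $y=y_-m=m'y_+$ as in Lemma 11(a). Since $\Lambda^r(y_-mz)\ne0$, linearity gives $f\in\mathcal F$ such that $y_-fz$ has rank $r$. Likewise $zf'y_+$ has rank $r$ for some $f'\in\mathcal F$.

The matrix $zf'y_+$ induces an isomorphism $\mathbb R^n/\ker y\to\operatorname{im}z$. The matrix $y_-fz$ has kernel $\ker z$, so it restricts to an isomorphism $\operatorname{im}z\to\operatorname{im}y$. Hence
$$y=(y_-fz)\,g\,(zf'y_+)\quad\text{for some }g\in H_z.$$
Multiplying by $z$ on both sides gives $zyz=(zy_-fz)\,g\,(zf'y_+z)$. The left side and the two bracketed factors have rank $r$, so all three lie in the group $\mathcal P\cap H_z$. Therefore $g$ lies in that group too, and $y=y_-f(zgz)f'y_+$ has the required form. □

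#### A.4.4 Proof of Theorem 7

*Part (a).* We construct definable sets $B_r\subseteq\mathcal P$ containing $I$, such that $\overline{B_r}$ contains the image of every pump of rank at least $r$. Start with $B_{n+1}=\{I\}$. Given $B_{r+1}$, with $r\ge1$, put
$$B'=B_{r+1}\cup\mathcal G\cup B_{r+1}\mathcal GR_r\mathcal GB_{r+1},\qquad B_r=(B')^{N_0}.$$

We have $\mathcal P_{>r}\subseteq\overline{B_{r+1}}$. A stable rank-$r$ element of $\mathcal P$ is either a value of a pump of larger rank or is covered by Lemma 12. In both cases it lies in $\overline{B'}$. By Lemma 11(b) and continuity of multiplication, $\overline{B_r}$ contains every rank-$r$ element of $\mathcal P$. These are dense in the image of each rank-$r$ pump, and $B_r\supseteq B_{r+1}$. This completes the induction.

Take $B=B_1$, adding the zero matrix if it belongs to $\mathcal P$.

*Part (b).* For a pump $P$ and a root $\beta$, consider $\Phi_\beta\circ P$ on $\{\beta P\mathbf 1\ne0\}$. Compute its differential in invariant vector fields on $M$. Each minor, multiplied by a sufficiently high power of $\beta P\mathbf 1$, is an analytic definable function on $M$ that vanishes wherever $\beta P\mathbf 1=0$. The empty minor is taken to be $1$.

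By Lemma 9, if the domain is nonempty, the largest differential rank is attained at an actual parameter. Near such a parameter the $i$th loop has the form $g_i^{qj_i}g_i^ne^{X_i}$. This is the perturbation of a marked history, so the rank is at most $\rho(F)$. By (F2), each pump has image of dimension at most $\rho(F)$ under $\Phi_\beta$.

There are countably many pumps, so $\dim\Phi_\beta(B)\le\rho(F)$. The map $\Phi_\beta$ is continuous on an open domain, so $\Phi_\beta(\widehat\Gamma)\subseteq\overline{\Phi_\beta(B)}$. This proves the upper bound.

Conversely, let a tame set $Y$ contain every $F(b_h)$. Take a marked history attaining $\rho(F)$, its pump $P$, and the function $f$ obtained as above from a nonzero minor of order $\rho(F)$. Actual parameters with $f\ne0$ correspond to covered histories. By Lemma 9, the tame set
$$\{\theta:f(\theta)\ne0,\ \Phi_\beta(P(\theta))\in Y\}$$
has interior. The differential has rank at least $\rho(F)$ there, so $\dim Y\ge\rho(F)$. This applies in particular to $\bigcup_\beta\Phi_\beta(\widehat\Gamma)$. □

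#### A.4.5 Proof of the main theorem

*Proof of Theorem 1.* For any polynomial map $F$, intersect the closure of the set in Theorem 7(b) with a closed ball containing all $F(b_h)$. The result is a compact definable set $Y_F$ of dimension $\rho(F)$.

(i) Take $F(b)=(b\alpha_{\sigma_1},\dots,b\alpha_{\sigma_d})$ for the core trees. By Lemma 9, each $b(X)$ lies in the span of the covered beliefs. The linear relations among the columns of $D$ therefore hold in every tangent Hankel matrix, and $\rho(F)=\rho$. Theorem 7(b) now gives (i).

(ii) Decompose $Y_F$ into cells. Let the label be the cell containing $z_D(h)$, and keep $\rho$ coordinates that are injective on that cell. The inverse projection is definable and recovers $z_D(h)$, hence every tree value.

The second representation uses Whitney's projection argument. It is trivial if $d=0$. Otherwise, the matrices $\Lambda\in\mathbb R^{(2\rho+1)\times d}$ that identify two distinct points of $Y_F$ form a set of dimension at most
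$$2\rho+(2\rho+1)(d-1)<(2\rho+1)d.$$
Choose $\Lambda$ outside this set with positive entries, and rescale its rows to sum to one. Then $\Lambda z_D$ lists values of mixtures of core trees. The inverse of $\Lambda$ on the compact set $\Lambda Y_F$ is continuous and definable.

(iii) The value $Q_a^\star(h)$ is the limit, as the depth grows, of the largest value of a complete tree of that depth with root $a$. It is therefore determined by $z_D(h)$, and so are $V^\star$ and the optimal actions.

For recursion, note that $\zeta_{\emptyset,w,a}(b_h)=b_hG_wr_a$. So $z_D(h)$ is linear in $\zeta(b_h)$. Let $hx$ be covered and put $p=b_hG_x\mathbf 1$. From (1),
$$\zeta_{v,w,a}(b_{hx})=\zeta_{xv,w,a}(b_h)/p^2,\qquad \zeta_{x,w,a}(b_h)=p\,\zeta_{\emptyset,xw,a}(b_h).$$

Fix finitely many pairs $(w,a)$ whose vectors $G_wr_a$ span $\mathcal W$. If one of them has $\zeta_{\emptyset,xw,a}(b_h)\ne0$, the second identity determines $p$ and the first determines $\zeta(b_{hx})$. Otherwise $b_hG_x$ annihilates $\mathcal W$, and $\zeta(b_{hx})=0$. Thus $\zeta$ has a semialgebraic update. Composing it with the cell encoding of $Y_\zeta$ and its inverse gives a recurrent representation of dimension $\rho_{\rm rec}$. Where this composition is undefined, which never happens along covered histories, assign a constant.

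Theorem 7(b) gives $\rho\le\rho_{\rm rec}$, and $b(X)\mathbf 1=1$ gives $\rho_{\rm rec}\le n-1$. If $\mathbf 1\in\mathcal W$, then every $G_v\mathbf 1$ lies in $\mathcal W$. In that case $\zeta(b_h)$ is a polynomial in $z_D(h)$, so $\rho_{\rm rec}\le\rho$.

(iv) The decoders of the core trees map $\{1,\dots,K\}\times\mathbb R^m$ onto a tame set of dimension at most $m$ that contains every code. By (i), $m\ge\rho$.

Suppose the representation is recurrent, and fix $(v,w,a)$. From $\phi(h)$ we can decode $f=b_hG_vG_wr_a$. If $f=0$, then $\zeta_{v,w,a}(b_h)=0$. Otherwise $hv$ is covered. Applying the updates along $v$ and decoding gives
$$f'=b_{hv}G_wr_a=f/(b_hG_v\mathbf 1),\qquad\text{so}\qquad \zeta_{v,w,a}(b_h)=f^2/f'.$$
Hence $\zeta(b_h)$ is a tame function of $\phi(h)$, and Theorem 7(b) gives $m\ge\rho_{\rm rec}$. □

## B PROOFS OF THE CONSEQUENCES

*Proof of Corollary 2.* Let $\mathsf K_y$ be the nuisance operator for an output word $y$, and let $\nu$ be the nuisance belief. The joint belief is $b\otimes\nu$. The new Hankel columns span the same space as the functions
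$$(bG_wr_a)(\nu\mathsf K_y\mathbf 1),\qquad |y|=|w|.$$
So the new code is a polynomial in $(z_D,\nu)$. Summing over $y$ shows that $z_D$ is linear in the new code. The belief $\nu$ lies in a simplex of dimension $k-1$, and takes finitely many values if the nuisance state is observed. Apply Theorem 1(i). □

*Proof of Proposition 3.* The maps $z_D$ and $\zeta$ are computed by finite-dimensional Krylov closures. Let $F$ be either of them.

For rational $g$, a basis of $\operatorname{Lie}(T_g)$ is obtained from the multiplicative relations among the algebraic numbers $\lambda/|\lambda|$. These relations are computable (see Derksen et al., 2005). The entries of $A_g$ are explicit in algebraic numbers and their real logarithms. So the statement that a given marked history has rank at least $m$ is an effectively constructible sentence of $\mathbb R_{\exp}$.

For each formula $\chi(y,c)$, the following is also a sentence: for some $c$, the set $\{y:\chi(y,c)\}$ contains $I$, is closed under right multiplication by the generators, and has image of dimension at most $m$ under every $\Phi_\beta$. By Theorem 7(b), its truth implies $\rho(F)\le m$. For $m=\rho(F)$, a formula defining $\widehat\Gamma$ makes it true.

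Enumerate and decide both kinds of sentences until the bounds meet. □

*Proof of Theorem 4.* Enumerate the covered histories. If the claim fails, then for each $j$ some weights $\vartheta_j$ fit the first $j$ codes within $1/j$. Let $Q$ be a closed ball containing the unit neighbourhood of all codes. The sets
$$Y_\vartheta=\overline{Q\cap\operatorname{im}\Psi(\vartheta,\cdot)}$$
form a bounded tame family of compact sets of dimension at most $m$. A subsequence of the nonempty sets $Y_{\vartheta_j}$ has a Hausdorff limit, and this limit contains every code. By (F3) it is tame of dimension at most $m<\rho$, contradicting Theorem 1(i). □

*Proof of Proposition 5.* Here $\mathcal W$ is spanned by the indicators of the $N$ types. The code is therefore linearly equivalent to the vector of posterior type probabilities. This vector is zero after *stop*. Otherwise it is the softmax of $j(\log p_{oi})$, where the row $j\in\mathbb N^k$ counts observations.

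Softmax is a definable diffeomorphism from the vectors with last coordinate zero onto the open simplex. Every tame subset of $\mathbb R^k$ containing $\mathbb N^k$ has interior, by the argument of Lemma 9. Hence the least dimension of a tame set containing the codes is $\operatorname{rank}(\log p_{oi})$.

In the prime case this rank is $1$. The posteriors for $j=0,\dots,N-1$ form a rescaled Vandermonde matrix, so $d=N$. The odds vectors $(p_{1i}^j)_{i<N}$ satisfy no nonzero polynomial equation, because distinct monomials give geometric sequences with distinct ratios. A semialgebraic subset of $\mathbb R^{N-1}$ of smaller dimension lies in an algebraic hypersurface. So semialgebraic decoders need $N-1$ coordinates. The odds, with a label for *stop*, attain this. □

*Proof of Proposition 6.* Fix an action $a$ and observations $o\ne o'$, and put $G=G_{a,o}$. Outside a null set of parameters:

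- $G$ is positive and invertible, and $G^{-1}$ has no zero entry;
- the diagonal matrix $S=G^{-1}G_{a,o'}$ is invertible, and the ratios $S_{ii}/S_{jj}$, $i\ne j$, are distinct and different from $1$.

By Lemma 10 with $z=I$, the set $\mathcal P\cap\mathrm{GL}_n(\mathbb R)$ is a closed subgroup containing $G$ and $S$. Let $\mathfrak l$ be its Lie algebra. Invariance under conjugation by $S$ shows that $\mathfrak l$ is spanned by diagonal matrices and some of the matrix units $E_{ij}$.

The algebra $\mathfrak l$ contains $A_G$, which is not scalar because the Perron eigenvalue of $G$ is strictly dominant. Since $A_G$ commutes with the positive matrix $G$, it cannot be diagonal. So $E_{ij}\in\mathfrak l$ for some $i\ne j$. The matrix $GE_{ij}G^{-1}\in\mathfrak l$ has no zero entry, so $\mathfrak l$ contains every off-diagonal matrix unit. Hence $\mathrm{SL}_n(\mathbb R)\subseteq\mathcal P$.

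By Lemma 9, the covered beliefs span $\mathbb R^n$, and so do the vectors $G_wr_a$. Thus $d=n$, and the code is an invertible linear function of the belief. The set $\beta\mathcal P$ contains every nonzero row vector, so its normalized image is the whole hyperplane $\{b\mathbf 1=1\}$. Theorem 7(b) gives $\rho=n-1$, and Theorem 1(iii) gives $\rho_{\rm rec}=n-1$. □
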